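# Zeros of Even Factor Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even factors in odd-cycle-symmetric digraphs generalize matchings and share their min-max formula, dual integrality and discrete concavity. We ask whether they also share the Heilmann–Lieb theorem, which says that the generating polynomial of matchings has only real zeros.

In this paper, we prove a dichotomy. Fix a 3-connected graph $H$. Consider the digraphs whose nontrivial strong components are symmetric subdivisions of $H$ in which every cycle keeps its parity. If one vertex meets all odd cycles of $H$, then the even factor polynomials of these digraphs have only real zeros, for all odd-cycle-symmetric weights. Otherwise, even without weights, their zeros are dense outside a disc, and digraphs of bounded degree have zeros accumulating at every sufficiently large positive number. The latter behavior is caused by two graphs, an odd $K_4$ and an odd prism.

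## 1 Introduction

An *even factor* in a digraph is an arc set forming vertex-disjoint paths and even cycles. The notion is due to Cunningham and Geelen [6]. Finding a largest one is NP-hard in general, but much of matching theory survives if every odd cycle can be reversed without changing its weight. Such weighted digraphs are called *odd-cycle-symmetric*. For them, Pap [13] solved the cardinality problem combinatorially, Király and Makai [10] proved primal and dual integrality, and Takazawa [16] gave a primal-dual algorithm for the weighted problem.

The optimal value of the weighted problem is the zero-temperature limit associated with the *even factor polynomial*
$$E_{G,w}(z)=\sum_{M:\ \text{even factor}}e^{w(M)}z^{|M|}.$$
Heilmann and Lieb [9] proved that the corresponding polynomial for matchings has only negative real zeros. Thus matchings have no phase transition in the sense of Yang and Lee: their zeros do not accumulate on the positive axis.

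There are several reasons to expect the same of even factors. It is true if odd cycles are allowed as well (see Ruelle [14]). It is true for unweighted symmetric digraphs, where $E_{G,0}$ is the square of the matching generating polynomial. Moreover, Brändén [3] showed that the multivariate form of the Heilmann–Lieb property forces the support of a polynomial to be a jump system. Kobayashi and Takazawa [11] showed that even factors in odd-cycle-symmetric digraphs do give jump systems and M-concave functions.

In this paper, we show that the answer depends on how the odd cycles are arranged. The zeros are real for every odd-cycle-symmetric weighted digraph in which each block of each strong component becomes bipartite when one vertex is deleted (Theorem 3.2). Taking disjoint copies of a graph does not give this extension, because the blocks may be joined by arbitrary arcs that create no new directed cycle.

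Conversely, let $H$ be any 3-connected graph that has no such vertex. We find one parity-preserving subdivision of $H$ whose copies, linked by single vertices and one-way arcs, produce zeros dense outside a disc (Theorem 5.4). These digraphs are unweighted and odd-cycle-symmetric. With bounded degrees, their zeros still accumulate on a positive half-line. So the absence of phase transitions is a property of matchings that does not extend to the setting of [16].

Earlier real-rootedness results close to Theorem 3.2 concern the matching polynomial corrected by a single cycle [12]. Our correction involves all odd cycles through a vertex. The density statement is in the spirit of Sokal's theorem on chromatic roots [15]. Realizing activities by attached gadgets and detecting zeros by Montel's theorem are established techniques; see Bezáková, Galanis, Goldberg and Štefankovič [1] and de Boer, Buys, Guerini, Peters and Regts [2]. The odd $K_4$ and the odd prism are familiar from the structure theory of signed graphs [7]. The main new point is that each of them violates a correlation inequality of Rayleigh type [5], and that any such violation can be amplified.

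## 2 The Even Factor Polynomial

Graphs are simple. Digraphs have no loops or parallel arcs, but may have opposite arcs. We identify a graph with the symmetric digraph obtained by replacing each edge with two opposite arcs. Blocks and bipartiteness of a digraph refer to its underlying graph. A graph is *almost bipartite* if deleting some vertex makes it bipartite.

Let $G=(V,A)$ and $w\in\mathbb R^A$. Put $\lambda_e=e^{w_e}$ and $\lambda(F)=\prod_{e\in F}\lambda_e$. The pair $(G,w)$ is *odd-cycle-symmetric* if every odd directed cycle $C$ has a reverse cycle $\bar C$ in $G$ and $\lambda(C)=\lambda(\bar C)$. *Unweighted* means $w=0$, and then we write $E_G$ for $E_{G,w}$.

A *parity subdivision* of a graph $H$ is a subdivision in which every cycle keeps the parity of its length. Let $\mathcal D(H)$ be the class of digraphs each of whose strong components is a single vertex or a parity subdivision of $H$. Every member of $\mathcal D(H)$ is odd-cycle-symmetric under constant weights.

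The *split graph* $\hat G$ has two vertices $v^+,v^-$, called *ports*, for each $v\in V$. It has an edge $u^+v^-$ of weight $\lambda_{uv}$ for each arc $uv$. Even factors are the matchings of $\hat G$ that contain no odd cycle of $G$. With a variable $x_p$ for each port, define
$$Z_G(x)=\sum_{M:\ \text{even factor}}\lambda(M)\prod_{p\text{ not covered by }M}x_p .$$
We write $Z_G(\zeta)$ when all variables equal $\zeta$. Then
$$Z_G(\zeta)=\zeta^{2|V|}E_{G,w}(\zeta^{-2}).\tag{2.1}$$

Let $\partial_p=\partial/\partial x_p$. The matching polynomial of an edge-weighted graph $\Gamma$ is
$$\mu_\Gamma(x)=\prod_{pq\in E(\Gamma)}(1+\lambda_{pq}\partial_p\partial_q)\prod_{p\in V(\Gamma)}x_p .$$
Inclusion-exclusion gives
$$Z_G=\sum_{\mathcal C}(-1)^{|\mathcal C|}\Big(\prod_{C\in\mathcal C}\lambda(C)\Big)\mu_{\hat G-\mathcal C}.\tag{2.2}$$
Here $\mathcal C$ ranges over the families of vertex-disjoint odd directed cycles, and $\hat G-\mathcal C$ omits both ports of every vertex on these cycles.

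A polynomial is *stable* if it does not vanish when all variables have positive real parts. We use the following known results.

**Theorem 2.1** (Heilmann and Lieb [9]; see also [8]). *If the edge weights are nonnegative, then $\mu=\mu_\Gamma$ is stable. For distinct vertices $p,q$,*
$$\mu\,\partial_p\partial_q\mu-\partial_p\mu\,\partial_q\mu=\sum_P(-1)^{|P|-1}\lambda(P)\,\mu_{\Gamma-V(P)}^2,\tag{2.3}$$
*where $P$ ranges over the $p$–$q$ paths and $|P|$ is the number of edges.*

**Theorem 2.2** (Choe, Oxley, Sokal and Wagner [4, Proposition 4.17]). *Deleting all monomials that are not square-free from a stable polynomial gives a stable polynomial or zero.*

**Theorem 2.3** (Tutte [17]). *The cycle space of a 3-connected graph is generated by its induced non-separating cycles.*

## 3 Real Zeros

In this section, we treat almost bipartite blocks. The tool is the convex cone
$$L=\{(a,b,c)\in\mathbb R\times\mathbb R\times\mathbb R^n\mid a,b\ge0,\ c\cdot c\le ab\}.$$
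The dot product is bilinear, also on complex vectors.

Let $\Gamma$ be a bipartite graph with classes $U,W$ and nonnegative edge weights, and put $\mu=\mu_\Gamma$. Given numbers $\alpha_p,\beta_q\ge 0$, define
$$s=\sum_{p\in U}\alpha_p\frac{\partial_p\mu}{\mu},\qquad t=\sum_{q\in W}\beta_q\frac{\partial_q\mu}{\mu},\qquad \psi_P=\sqrt{\alpha_p\beta_q\lambda(P)}\,\frac{\mu_{\Gamma-V(P)}}{\mu},$$
where $P$ ranges over all paths from some $p\in U$ to some $q\in W$. By (2.3),
$$st+\psi\cdot\psi=\sum_{p\in U,\,q\in W}\alpha_p\beta_q\frac{\partial_p\partial_q\mu}{\mu}.\tag{3.1}$$

**Lemma 3.1.** *If all variables have positive real parts, then $\operatorname{Re}(s,t,-i\psi)\in L$.*

*Proof.* Stability gives $\mu+y\,\partial_p\mu\neq0$ for $\operatorname{Re}y>0$. Hence $\operatorname{Re}(\partial_p\mu/\mu)\ge0$, and so $\operatorname{Re}s,\operatorname{Re}t\ge0$.

Write $x=a+ib$, and restrict all functions to the line $\zeta a+ib$. On this line $\mu$ has degree $|V(\Gamma)|$. Its zeros $\zeta_j$ are purely imaginary, by stability and $\mu(-x)=\pm\mu(x)$. A multiaffine polynomial has no repeated factor, so these zeros are simple for generic $(a,b)$. By continuity, it suffices to treat this case.

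Since $s,t,\psi$ vanish at infinity, we have
$$(s,t,-i\psi)=\sum_j\frac{(s_j,t_j,c_j)}{\zeta-\zeta_j}.$$
The inequalities $\operatorname{Re}s,\operatorname{Re}t\ge0$ on the right half-plane imply $s_j,t_j\ge0$. Each $P$ has an even number of vertices, so $\psi$ is real on the imaginary axis and $c_j$ is real. The right side of (3.1) has no double pole, so $s_jt_j=c_j\cdot c_j$. Thus $(s_j,t_j,c_j)\in L$. Now put $\zeta=1$ and use $\operatorname{Re}(1-\zeta_j)^{-1}>0$. □

**Theorem 3.2.** *Let $(G,w)$ be odd-cycle-symmetric, and suppose that every block of every strong component of $G$ is almost bipartite. Then $Z_G$ is stable, and all zeros of $E_{G,w}$ are real and negative.*

*Proof.* **(One block)** Suppose that $G-r$ is bipartite. Give absent arcs the value $\lambda=0$, so that $G-r$ may be regarded as complete bipartite. Then $\hat G-\{r^+,r^-\}$ consists of two copies $\Gamma,\Gamma'$ of this bipartite graph, possibly with different weights.

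In both copies, take the plus and minus ports as the two classes, and put $\alpha_{u^+}=\lambda_{ur}$ and $\beta_{v^-}=\lambda_{rv}$. We obtain $(s,t,\psi)$ and $(s',t',\psi')$. Both $\psi$ and $\psi'$ are indexed by the undirected odd paths $P$ of $G-r$. Put
$$X=x_{r^-}+s+s',\qquad Y=x_{r^+}+t+t'.$$
Expanding at $r^+$ and $r^-$ and using (3.1), we get
$$\frac{\mu_{\hat G}}{\mu_\Gamma\mu_{\Gamma'}}=XY+\psi\cdot\psi+\psi'\cdot\psi'.$$

Each $P$ closes through $r$ into two odd cycles $C,\bar C$, and all odd cycles arise in this way. The square roots in $\psi_P$ and $\psi'_P$ have product $\sqrt{\lambda(C)\lambda(\bar C)}$. By odd-cycle-symmetry, this equals $(\lambda(C)+\lambda(\bar C))/2$. No two odd cycles are disjoint, so (2.2) becomes
$$\frac{Z_G}{\mu_\Gamma\mu_{\Gamma'}}=XY+(\psi-\psi')\cdot(\psi-\psi')=Q(v),$$
where $Q(a,b,c)=ab-c\cdot c$ and $v=(X,Y,-i(\psi-\psi'))$.

Suppose that all variables have positive real parts. By Lemma 3.1, $\operatorname{Re}v$ lies in the interior of $L$. If $Q(v)=0$, then $\operatorname{Re}v$ and $\operatorname{Im}v$ are $Q$-orthogonal and $Q(\operatorname{Im}v)=Q(\operatorname{Re}v)>0$. This is impossible, because $Q$ has only one positive eigenvalue. Hence $Z_G$ is stable.

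**(General case)** Partition the arcs into the blocks of the strong components and the remaining single arcs. Each part $G_i$ is covered by the first case. Thus $F_{G_i}(y)=Z_{G_i}(1/y)\prod_py_p$ is stable, where the product is over the ports of $G_i$.

The monomials of $F_{G_i}$ record covered ports, and every odd cycle lies in one part. Therefore $F_G$ is the sum of the square-free terms of $\prod_iF_{G_i}$. Its constant term is one, so it is stable by Theorem 2.2. Hence $Z_G$ is stable, and (2.1) gives the assertion on $E_{G,w}$. □

## 4 Two Obstructions

In this section, all graphs are unweighted. For a vertex $r$ of a graph $K$, put
$$\Delta=Z_K\,\partial_{r^+}\partial_{r^-}Z_K-\partial_{r^+}Z_K\,\partial_{r^-}Z_K .$$
This polynomial does not involve $x_{r^+}$ or $x_{r^-}$. If odd cycles were allowed, it would be a sum of squares by (2.3). The events that no arc leaves $r$ and that no arc enters $r$ would then be nonnegatively correlated.

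We call $K$ *frustrated* if $\Delta(x)<0$ for some $r$ and some positive $x$. By continuity, a nonnegative $x$ suffices.

We first describe how to eliminate a path $P$ of length two or three whose inner vertices have degree two. It lifts to two paths in $\hat K$. Consider one lift, with ends $p,q$, and give its inner ports a common value $t$. Its contribution to a matching polynomial is the operator
$$t+\partial_p+\partial_q\qquad\text{or}\qquad 1+t^2+t\partial_p+t\partial_q+\partial_p\partial_q .$$
On multiaffine polynomials, this operator equals
$$a^{-1}(1+\sigma\partial_p)(1+\sigma\partial_q)(1+\omega\,\partial_p\partial_q),$$
with the following parameters.

| Length of $P$ | $a$ | $\sigma$ | $\omega$ |
|---|---|---|---|
| 2 | $1/t$ | $a$ | $-a^2$ |
| 3 | $1/(1+t^2)$ | $\sqrt{a-a^2}$ | $a^2$ |

The operator is absent from those terms of (2.2) in which a cycle uses $P$. Multiplying $Z_K$ by $a$ does not change the sign of $\Delta$, and gives the following rule.

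> The lift acts as an edge $pq$ of weight $\omega$. It increases $x_p$ and $x_q$ by $\sigma$, and multiplies the coefficient of every odd cycle through $P$ by $a$.

We call $a$ the *amplitude* of the lift. The two lifts of $P$ may have different amplitudes. Note that an undirected odd cycle initially has coefficient $-2$ in (2.2).

**Lemma 4.1.** *A frustrated graph remains frustrated when an edge is replaced by a path of length three. A graph with a frustrated induced subgraph is frustrated.*

*Proof.* For the first assertion, take $t=0$ on both lifts. For the second, divide the polynomial by the variables outside the subgraph and let them tend to infinity. □

Let $K^{(1)}$ be obtained from the complete graph on $\{r,1,2,3\}$ by replacing the three edges at vertex $3$ with paths of length two, and the other three edges with paths of length three. All four triangles become odd cycles.

**Proposition 4.2.** *The graph $K^{(1)}$ is frustrated.*

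*Proof.* **(Elimination)** For $i=1,2,3$, let $p_i$ be the port of $i$ joined to $r^+$ by a lift, and let $q_i$ be its other port. The cycle through $r,i,j$ is odd, so the remaining lifts join $p_i$ to $q_j$ for $i\ne j$. They form a hexagon. Denote the amplitudes of $r^+p_i$, $r^-q_i$ and $p_iq_j$ by $b_i$, $c_i$ and $a_{ij}$.

All sufficiently small positive amplitudes can be realized by a positive $x$ for which the six shifted hexagon variables equal one. Exactly the edges at $p_3$ and $q_3$ have negative weights. Negate these weights, together with $x_{p_3}$ and $x_{q_3}$. No term of (2.2) changes, because each $\hat K^{(1)}-\mathcal C$ contains both of these ports or neither. We may therefore take every weight to be the square of its amplitude, and evaluate at
$$X:=\operatorname{diag}(x_{p_i})=J,\qquad Y:=\operatorname{diag}(x_{q_i})=J,\qquad J=\operatorname{diag}(1,1,-1).$$

Let $f$ be the matching polynomial of the hexagon minus $2\prod_{i\ne j}a_{ij}$. Up to a positive factor, $Z_{K^{(1)}}$ equals
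$$\Big(x_{r^+}+\sum_ib_i^2\partial_{p_i}\Big)\Big(x_{r^-}+\sum_jc_j^2\partial_{q_j}\Big)f-2\sum_{i<j}b_ic_ib_jc_j\,a_{ij}a_{ji}\,x_{p_k}x_{q_k},\tag{4.1}$$
where $\{i,j,k\}=\{1,2,3\}$. We compute $\Delta$ for this polynomial.

**(A formula for $\Delta$)** Put
$$T=\begin{pmatrix}0&a_{12}&-a_{13}\\-a_{21}&0&a_{23}\\a_{31}&-a_{32}&0\end{pmatrix},\qquad \Lambda=\begin{pmatrix}X&T\\-T^\top&Y\end{pmatrix}.$$
Then $f=\det\Lambda$. The upper right and lower left blocks of $\Lambda^{-1}$ are $-B$ and $B^\top$, where
$$B=X^{-1}T(Y+T^\top X^{-1}T)^{-1}.$$
Jacobi's identity for complementary minors gives
$$f\,\partial_{p_i}\partial_{q_j}f-\partial_{p_i}f\,\partial_{q_j}f=f^2B_{ij}^2$$
for all $i,j$, and
$$a_{ij}a_{ji}\,x_{p_k}x_{q_k}=f\,(B_{ii}B_{jj}-B_{ij}B_{ji})$$
for $i\ne j$. With $S_{ij}=b_ic_jB_{ij}$, we obtain from (4.1)
$$\frac{\Delta}{f^2}=\sum_{i<j}(S_{ij}+S_{ji})^2+\sum_iS_{ii}^2-2\sum_{i<j}S_{ii}S_{jj}.\tag{4.2}$$

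**(Choice of amplitudes)** For $h\in[3,5]$ and small $\delta>0$, put
$$a_{12}=a_{13}=a_{32}=\delta,\qquad a_{23}=a_{31}=2\delta,\qquad a_{21}=h\delta .$$
Then $f=1+O(\delta^2)$ and $B=JTJ-JTJT^\top JTJ+O(\delta^5)$, uniformly in $h$. Hence
$$(B_{11},B_{22},B_{33})=(2h-2,\ 2h-2,\ 4h-1)\,\delta^3+O(\delta^5),$$
and these entries are positive.

As $\delta\to0$, the ratios $-B_{12}/B_{21}$, $-B_{23}/B_{32}$ and $-B_{31}/B_{13}$ tend to $1/h$, $2$ and $2$. For fixed small $\delta$, the intermediate value theorem gives an $h$ for which their product is one. We can then choose the positive ratios $b_i/c_i$ so that $S_{ij}+S_{ji}=0$ for all $i\ne j$. Independently, we choose $b_ic_i=\varepsilon/B_{ii}$. For small $\varepsilon>0$ these amplitudes are realizable, and (4.2) gives $\Delta=-3\varepsilon^2f^2<0$. □

Next, take two triangles $u_1u_2u_3$ and $u'_1u'_2u'_3$. Replace $u_1u_2$ and $u_1'u_2'$ by paths of length three, and join each $u_i$ to $u_i'$ by a path of length two. Call the resulting graph $K^{(2)}$. It is a subdivided prism whose two triangles are odd and whose three quadrilaterals are even.

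**Proposition 4.3.** *The graph $K^{(2)}$ is frustrated.*

*Proof.* **(Elimination)** Let $r$ be the vertex between $u_3$ and $u_3'$, and eliminate the two paths of length three. Each triangle lifts to a hexagon. Label the two hexagons in the same way by $0,\dots,5$ in cyclic order, with $0,3$ the ports of $u_3$ or $u_3'$. In both, let the edges $12$ and $45$ have weights $c$ and $d$. The other edges have weight one.

Let $y_j$ be the variable of the middle port between the two ports labeled $j$. Thus $y_0,y_3$ belong to $r$. Let $f(x)$ be the matching polynomial of one hexagon minus $2\sqrt{cd}$. We give both hexagons the same values $x$. Up to a positive factor, $Z_{K^{(2)}}$ equals
$$\prod_{j=0}^5(y_j+\partial_j+\partial_j')\,f(x)f(x')\Big|_{x'=x}-4\sqrt{cd}\sum_{j=0}^2(1+x_jy_j)(1+x_{j+3}y_{j+3}).\tag{4.3}$$
The last sum comes from the six odd cycles that meet both triangles. We evaluate at
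$$x_0=x_3=0,\quad x_1=x_2=x_4=x_5=s,\quad y_1=y_2=\alpha,\quad y_4=y_5=\beta.$$
The quantity $\Delta$ for (4.3) is then a polynomial in $s,\alpha,\beta,\sqrt c,\sqrt d$.

**(The value at $s=0$)** Put $\kappa=(\sqrt c-\sqrt d)^2$. At $x_0=x_3=0$, we have
$$\begin{aligned}
f&=(x_1+x_5)(x_2+x_4)+\kappa,\\
\partial_0f&=x_1(x_4x_5+d)+x_5(x_1x_2+c),\\
\partial_3f&=x_2(x_4x_5+d)+x_4(x_1x_2+c),\\
\partial_0\partial_3f&=(x_1x_2+c)(x_4x_5+d).
\end{aligned}$$
At $s=0$, the factors with $j\in\{1,2,4,5\}$ in (4.3) define a bilinear form on multiaffine polynomials in these four variables. Namely, $\langle x^I,x^{I'}\rangle$ is the product of the $y_j$ over $\{1,2,4,5\}\setminus(I\cup I')$ if $I\cap I'=\emptyset$, and is zero otherwise. Thus
$$\Delta=\langle f,f\rangle\big(2\langle f,\partial_0\partial_3f\rangle+2\langle\partial_0f,\partial_3f\rangle-12\sqrt{cd}\big)-4\langle f,\partial_0f\rangle\langle f,\partial_3f\rangle .$$
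Modulo $\kappa$, the pairings are
$$\begin{aligned}
\langle f,f\rangle&\equiv4,\\
\langle f,\partial_0f\rangle\equiv\langle f,\partial_3f\rangle&\equiv(c+d)(\alpha+\beta),\\
\langle f,\partial_0\partial_3f\rangle&\equiv c+d+cd(\alpha+\beta)^2,\\
\langle\partial_0f,\partial_3f\rangle&\equiv2(c+d)+(c\alpha+d\beta)^2 .
\end{aligned}$$
Since $c+d\equiv2\sqrt{cd}$ and $(c-d)^2\equiv0$, it follows that
$$\Delta\equiv8(c\alpha+d\beta)^2-2(c+d)^2(\alpha+\beta)^2\equiv4(c^2-d^2)(\alpha^2-\beta^2)\pmod\kappa.\tag{4.4}$$

**(Perturbation)** Put $c=a^2e^\eta$, $d=a^2e^{-\eta}$, $\alpha=e^\tau$ and $\beta=e^{-\tau}$. The symmetry $j\mapsto j+3$ shows that $\Delta$ is even in $(\eta,\tau)$. At $(s,a)=(0,1)$, its quadratic part is $64\eta\tau+C\eta^2$ for some constant $C$, by (4.4). This form is indefinite, so the quadratic part is indefinite for all $(s,a)$ near $(0,1)$.

Fix such a pair with $a<1$ and $\sqrt{a-a^2}<s$. Then all small $(\eta,\tau)$ are realized by nonnegative values of the original variables. It remains to show that $\Delta=0$ at $(\eta,\tau)=(0,0)$.

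At this point $x_{v^+}=x_{v^-}$ for all $v\ne r$. By reversal of arcs, $Z_{K^{(2)}}$ has the form $z_2y_0y_3+z_1(y_0+y_3)+z_0$. For $y_0=y_3$, it is the square of the matching polynomial of $K^{(2)}$. Indeed, each nontrivial path and each even cycle of length at least four has two orientations, and also two decompositions into an ordered pair of matchings; a 2-cycle corresponds to a common edge. Hence $\Delta=z_0z_2-z_1^2=0$, and $\Delta$ is negative at some nearby point. □

We now show that one of these graphs is always available. The first step below belongs to the structure theory in [7], and we include a direct proof.

**Proposition 4.4.** *If $H$ is 3-connected and not almost bipartite, then some parity subdivision of $H$ is frustrated.*

*Proof.* We first find a subgraph $F$ that is a subdivision of $K_4$ or of the prism, with the same cycle parities as $K^{(1)}$ or $K^{(2)}$. By Theorem 2.3, $H$ has an odd induced cycle $C$ such that $H-V(C)$ is connected. Every vertex of $C$ has a neighbor outside $C$.

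**($H-V(C)$ is not bipartite)** Join $C$ to a disjoint odd cycle by three disjoint paths, using Menger's theorem. In the resulting subdivided prism, the number of odd quadrilaterals is even. If it is zero, we are done. If it is two, delete a side that the even quadrilateral shares with a triangle. What remains is a subdivided $K_4$ with four odd triangles.

**($H-V(C)$ is bipartite)** The lift of $H-V(C)$ to $\hat H$ has two components $\Gamma,\Gamma'$. Draw the lift of $C$ as a regular polygon centered at the origin, so that $v^+$ and $v^-$ are antipodal. Let $Q$ be the set of neighbors of $\Gamma$ on the polygon. Then $-Q$ is the set of neighbors of $\Gamma'$, and $Q$ meets every antipodal pair.

Suppose that $Q$ lies in a closed half-plane through the origin. Then it lies in a closed half of the polygon, with ends $r^+,r^-$ for some $r$. Deleting these ends separates $v^+$ from $v^-$ for every $v\neq r$. Thus $H-r$ is bipartite, a contradiction.

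Hence $Q$ positively spans the plane. A minimal positively spanning subset consists of three points or of two antipodal pairs. In the latter case $Q$ has a fifth point, since $|C|\ge3$, and this point positively spans the plane together with two of the four. So we can always choose three such points $p_1,p_2,p_3\in Q$. No two of them are antipodal.

Join these points through $\Gamma$ by a subdivided claw. Its projection, together with $C$, is a subdivision of $K_4$. The legs to $p_1,p_2$ and the shorter polygon arc between them form a cycle of $\hat H$, which has even length. This arc passes through $-p_3$. Therefore the path of $C$ that avoids the third attachment closes an odd cycle with these two legs. The same holds for the other two pairs, so all four triangles are odd.

**(Adjusting the lengths)** The parities of the paths of $F$ and those of the corresponding $K^{(i)}$ have the same sum on every cycle. Thus they differ on the cut defined by some set $U$ of branch vertices. Subdivide once every edge of $H$ with exactly one end in $U$, and then replace every edge by a path of length three. This gives a parity subdivision of $H$. In it, $F$ has become an induced subgraph that arises from $K^{(i)}$ by repeatedly replacing edges with paths of length three. Lemma 4.1 completes the proof. □

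## 5 Density of Zeros

Fix a connected frustrated graph $K$, a vertex $r$, and a positive vector $x^*$ with $\Delta(x^*)<0$. Let $\mathcal D_K$ be the class of unweighted digraphs whose nontrivial strong components are copies of $K$. Put
$$\Phi=\frac{\partial_{r^+}Z_K}{Z_K},\qquad k_p=\frac{\partial\log\Phi}{\partial\log x_p}(x^*),\qquad k=\sum_p|k_p| .$$
Choose $\epsilon_p\in\{+1,-1\}$ with $\epsilon_pk_p=|k_p|$.

**Lemma 5.1.** *We have $k>1$.*

*Proof.* Multiply the plus variables by $t$ and divide the minus variables by $t$. This preserves $Z_K$ and divides $\Phi$ by $t$. Hence $\sum_vk_{v^-}-\sum_vk_{v^+}=1$. One summand,
$$k_{r^-}=\frac{x_{r^-}\Delta}{Z_K\,\partial_{r^+}Z_K}(x^*),$$
is negative. So the absolute values sum to more than one. □

A *ratio* is a function $\rho(\zeta)=(\partial_pZ_G)(\zeta)/Z_G(\zeta)$, where $G\in\mathcal D_K$ and $p$ is a port. It is rational, and positive for $\zeta>0$. By reversing all arcs, we can realize the same ratio at a port of either sign.

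Let $G_0$ be $K$ or a single vertex. We *attach* a ratio to a port $q$ of $G_0$ as follows: take a new copy of a digraph realizing it at a port of the opposite sign, and add the arc joining the two ports. This arc lies on no cycle. After attaching ratios $\rho_i$ with digraphs $G_i$, we obtain $G\in\mathcal D_K$ with
$$Z_G(\zeta)=Z_{G_0}(y)\prod_iZ_{G_i}(\zeta),\qquad y_q=\zeta+\sum_{i\text{ attached to }q}\rho_i(\zeta).\tag{5.1}$$
In particular, $1/(\zeta+\sum_i\rho_i)$ and $\Phi(y)$ are again ratios.

**Proposition 5.2.** *There is $\zeta_1>0$ such that the zeros of the polynomials $Z_G(\zeta)$, $G\in\mathcal D_K$, are dense in $\{\operatorname{Re}\zeta>0,\ |\zeta|<\zeta_1\}$.*

*Proof.* For a small complex number $\zeta_0$, consider
$$g(u)=\Phi\big((\zeta_0+x_p^*e^{\epsilon_pu})_p\big).$$
As $\zeta_0\to0$, we have $g'(0)/g(0)\to k$. Choose $\zeta_1$ so that $g(0)$ is finite and nonzero and $|g'(0)/g(0)|>1$ whenever $|\zeta_0|<\zeta_1$. Suppose that an open disc $\Omega$ in the stated region contains no zero. Fix a nonreal $\zeta_0\in\Omega$. All ratios are holomorphic on $\Omega$.

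**(An invariant sector)** Let $\sigma=\sum_it_i\rho_i$ be a nonempty finite combination of ratios with real coefficients $t_i>0$. Define the ratios
$$\rho_{\sigma,N}=\frac1{\zeta+\sum_i\lfloor Nt_i\rfloor\rho_i}.$$
By (5.1), their denominators have no zeros in $\Omega$. After division by $N$, these denominators converge locally uniformly to $\sigma\not\equiv0$. Hurwitz's theorem shows that $\sigma$ has no zeros in $\Omega$. Consequently $N\rho_{\sigma,N}\to1/\sigma$ locally uniformly.

The values $\sigma(\zeta_0)$ therefore form a convex cone $S$ that omits $0$, and $\overline S\setminus\{0\}$ is closed under inversion. Also $1/\zeta_0\in S$. It follows that the interior of $S$ is a sector
$$S^\circ=\{y\ne0\mid |\arg y|<\theta\},\qquad 0<\theta\le\pi/2.$$

Given values $y_p\in S^\circ$, choose $\sigma_p$ with $\sigma_p(\zeta_0)=1/y_p$. Attach $N$ copies of $\rho_{\sigma_p,N}$ to each port $p$ of $K$, and let $N\to\infty$. The rational function $Z_K((\zeta+1/\sigma_p)_p)$ is positive for $\zeta>0$. By (5.1) and Hurwitz's theorem, it has no zeros in $\Omega$. Thus $\Phi((\zeta_0+y_p)_p)$ is defined. It is a limit of values of ratios, so it belongs to $\overline S$.

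**(The contradiction)** We have shown that $g$ is holomorphic on the strip $|\operatorname{Im}u|<\theta$, with values in $\overline S$. It is not constant, so its values lie in $S^\circ$. Hence $\log g$ maps the strip into itself. The hyperbolic density of the strip is smallest on the real axis. The Schwarz–Pick lemma therefore gives $|g'(0)/g(0)|\le1$, contrary to the choice of $\zeta_1$. □

For real $\zeta$, the amplification can be carried out with bounded degrees.

**Proposition 5.3.** *There are $D$ and $\zeta_2>0$ such that every $\zeta_0\in(0,\zeta_2)$ is a limit of zeros of polynomials $Z_G(\zeta)$, where $G\in\mathcal D_K$ has all in-degrees and out-degrees at most $D$.*

*Proof.* The *value* of a function $\rho$ is $\rho(\zeta_0)$, and its *slope* is $\zeta_0\rho'(\zeta_0)/\rho(\zeta_0)$. Fix a compact interval $I\subset(0,\infty)$ containing $\tanh1$ and $\Phi(x^*)$ in its interior. Let $N$ be a large integer and let $\zeta_0\le1/N$. The implicit constants below depend only on $K$, $x^*$ and $I$.

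**(Amplification)** Suppose that a ratio $\rho$ has value in $I$ and slope $s$ with $|s|\ge1/2$. The ratios
$$\rho_{-1}=\frac1{\zeta+N\rho},\qquad \rho_{+1}=\frac1{\zeta+N^2\rho_{-1}}$$
have values $\Theta(1/N)$. Their slopes are $-s(1+O(1/N))$ and $s(1+O(1/N))$, respectively.

Attach $\lfloor x_p^*/\rho_{\epsilon_p}(\zeta_0)\rfloor=O(N)$ copies of $\rho_{\epsilon_p}$ to each port $p$ of $K$. The resulting $y_p$ in (5.1) has value $x_p^*+O(1/N)$ and slope $\epsilon_ps(1+O(1/N))$. By the chain rule, the ratio $\Phi(y)$ has value $\Phi(x^*)+O(1/N)$ and slope $s(k+O(1/N))$.

Fix $N$ so large that this value lies in $I$ and the absolute slope grows by a factor of at least $(1+k)/2$. The step can then be repeated indefinitely. A new port is incident with $O(N^2)$ arcs when it is created, and receives at most one more afterwards. Thus all degrees stay below a constant $D$ that is independent of $\zeta_0$ and of the number of steps.

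**(Initialization)** The ratios $\pi_1=1/\zeta$ and $\pi_{j+1}=1/(\zeta+\pi_j)$ are realized by alternately oriented paths. With $\zeta=2\sinh\varphi$, induction gives
$$\pi_j=\frac{\sinh j\varphi}{\cosh(j+1)\varphi}\qquad(j\text{ even}).$$
As $\zeta_0\to0$, choose even $j$ with $j\varphi\to1$. The value tends to $\tanh1$, and the slope tends to $\coth1-\tanh1>1/2$. So the amplification can be started whenever $\zeta_0$ is below some $\zeta_2\le1/N$.

**(Zeros)** We have obtained ratios $\rho$ with values in $I$ and unbounded slopes. Suppose that a disc around $\zeta_0$, not containing $0$, has no zero for any digraph in $\mathcal D_K$ with degrees at most $D$. Attach one or two copies of $\rho$ to a single vertex. By (5.1), the functions $\rho/\zeta$ are holomorphic on the disc and omit $-1$ and $-1/2$. They form a normal family by Montel's theorem. Their values at $\zeta_0$ are bounded, so their derivatives there are bounded as well. This contradicts the growth of the slopes. □

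We now obtain the dichotomy.

**Theorem 5.4.** *Let $H$ be a 3-connected graph.*

1. *If $H$ is almost bipartite, then $E_{G,w}$ has only negative real zeros for every odd-cycle-symmetric $(G,w)$ with $G\in\mathcal D(H)$.*
2. *Otherwise, there are constants $R$ and $D$, depending on $H$, with the following properties.*
   - *The zeros of the unweighted polynomials $E_G$, $G\in\mathcal D(H)$, are dense in $\{z\in\mathbb C\mid |z|\ge R\}$.*
   - *Every real $z\ge R$ is a limit of such zeros for digraphs with in-degrees and out-degrees at most $D$.*
   - *If constant weight vectors $w$ are allowed, the zeros of $E_{G,w}$, $G\in\mathcal D(H)$, are dense in $\mathbb C$.*

*Proof.* A parity subdivision of an almost bipartite graph is almost bipartite, so the first part follows from Theorem 3.2.

For the second part, take a frustrated parity subdivision $K$ from Proposition 4.4. Then $\mathcal D_K\subseteq\mathcal D(H)$. Propositions 5.2 and 5.3, with $z=\zeta^{-2}$ in (2.1), give the first two properties. The third follows because $E_{G,w}(z)=E_G(\lambda z)$ when all weights equal $\log\lambda$. □

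## 6 Concluding Remarks

We have determined, for every 3-connected graph $H$, whether the Heilmann–Lieb theorem holds for even factors in $\mathcal D(H)$. The smallest case in which it fails is $H=K_4$. There, copies of the 13-vertex graph $K^{(1)}$ already suffice as the nontrivial strong components. The integrality theorem of [10] and the algorithm of [16] apply on both sides of the dichotomy, so the distinction does not appear in the optimization theory.

The 3-connectivity of $H$ is used only to find an obstruction in Proposition 4.4. Theorem 3.2 needs no connectivity assumption, and Section 5 applies to every connected frustrated graph. We have not classified the 2-connected graphs that contain neither obstruction and are not almost bipartite. In particular, we do not know whether the zeros are always real when all strong components are series-parallel.
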